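\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\title{On the limits of improved estimation in a planar\\ conditionally Gaussian regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\maketitle

\begin{abstract}
A mean vector in the plane is observed once in conditionally Gaussian noise whose covariance matrix is known only to lie in a compact set $\K$ of positive definite matrices. We ask how much an estimator can gain over the observation on a disc of radius $r$ if it must be nowhere worse on the concentric disc of radius $d$. We find the answer up to constant factors, over all estimators and for every $\K$. The gain is $r^{-2}\psi(d/r)$, where $\psi(R)$ decays as $1/\ln R$, as $\exp(-\sqrt{\ln\kappa\,\ln R})$ or as $R^{-\nu}$ according as the linear span of $\K$ has dimension one, two or three. Here $\kappa$ is a relative condition number, and $\nu\in(0,1)$ is determined by the monodromy of a linear differential equation along the boundary of the cone generated by $\K$. Stationary autoregressive noise falls in the second regime, and the same autoregression started from zero falls in the third.
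\end{abstract}

\vspace*{3mm}\noindent{\sl Keywords}: Conditionally Gaussian noise; Improved estimation; Nuisance covariance; Differential inequality; Monodromy.

\vspace*{3mm}\noindent{\sl AMS subject classifications}: Primary: 62C20; Secondary: 62C15, 35R45

\section{Introduction}

In 1956, Stein \cite{St1} proved that a normal vector $Y\sim\mathcal N_p(\theta,I_p)$ is an admissible estimator of its mean under quadratic loss for $p\le2$, but not for $p\ge3$. An explicit improvement for $p\geq3$ was given by James and Stein \cite{JS}, and Brown \cite{Br1} traced the role of the dimension to the recurrence of Brownian motion. Later work treated general covariance matrices \cite{Bo}, families of loss functions \cite{Br2}, estimated covariances \cite{Gl} and non-Gaussian noise \cite{FGRS}. These improvements hold on the whole space and need at least three dimensions.

Pchelintsev \cite{Pc1,Pc2} considered the model
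\begin{equation}\label{model}
Y=\theta+\xi,\qquad Law(\xi\,|\,\mathcal G)=\mathcal N_p(0,\mathcal D(\mathcal G)),
\end{equation}
where the covariance matrix is random and its law is unknown. He showed that on a compact parameter set $Y$ is dominated already for $p=2$ by
\begin{equation}\label{pch}
\theta^*=\left(1-\frac{c}{\|Y\|}\right)Y.
\end{equation}
On a ball of radius $d$ he takes $c$ of order $1/d$ and guarantees a gain of order $d^{-2}$. As a gain on the whole ball, this order is optimal even for a known covariance (Levit \cite{Le}, Bickel \cite{Bi1}). A shrinkage estimator is valued, however, for what it does near its target, and \cite{Pc1} also records a large gain at the origin, obtained with a value of $c$ that is no longer safe on large balls.

This raises the following question. \emph{How much can be gained near the origin by an estimator that must dominate $Y$ on a large disc, and how does the answer depend on what is known about the covariance?} For known Gaussian noise, a related trade-off between the risk at a point and the maximal risk was studied by Bickel \cite{Bi2}, and the capacity method of \cite{Br1} leads to a gain of order $1/\ln d$ on the unit disc. We know of no previous result on this question for an unknown covariance.

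Theorem \ref{main} gives the exact order for every compact set $\K$ of possible covariance matrices in the plane. An unknown scale factor does not change the order $1/\ln d$. Two non-proportional matrices already reduce it to $\exp(-\sqrt{\ln\kappa\ln d})$. Three linearly independent matrices reduce it to a power $d^{-\nu}$, and we compute $\nu$. The estimator \eqref{pch} gains $d^{-1}$, which is the limiting case $\nu\to1$.

The theorem is stated and proved in Section \ref{sec:main}. Section \ref{sec:eig} treats bounds on the eigenvalues in any dimension, and Section \ref{sec:ar} treats the autoregression of \cite{Pc1}. Two lemmas are proved in the Appendix.

\section{The exact order of the risk gain}\label{sec:main}

Only $Y$ is observed in \eqref{model}, and all that is known about the noise is the following.

\smallskip
$(\mathbf K)$ $\mathcal D(\mathcal G)\in\K$ a.s., where $\K$ is a given nonempty compact set of positive definite matrices.
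\smallskip

Fix $\lambda,\Lambda>0$ with $\lambda I_p\le D\le\Lambda I_p$ on $\K$. For an estimator $Y-g(Y)$ with Borel $g$, put
\[
\Delta_g(\theta,D)=\E\left(\|g(\theta+\xi)\|^2-2\xi'g(\theta+\xi)\right),\qquad \xi\sim\mathcal N_p(0,D).
\]
Under \eqref{model} its quadratic risk exceeds that of $Y$ by $\E\Delta_g(\theta,\mathcal D(\mathcal G))$, so it suffices to consider nonrandom $D\in\K$. For $1\le r\le d$ we define the \emph{optimal gain}
\[
G(r,d)=\sup\left\{\gamma\ge0:\ \exists g\quad \Delta_g(\theta,D)\le-\gamma\one_{\{\|\theta\|\le r\}}\ \mbox{ for all }\|\theta\|\le d,\ D\in\K\right\}.
\]
Below, $B_R$ is the open centred ball of radius $R$. The positive constants $c,C$, and those implicit in $\asymp$, depend only on $\K$.

Let $p=2$. Denote by $\mathcal C$ the convex cone generated by $\K$ and by $k\in\{1,2,3\}$ its dimension. For $k=2$ we need the constant
\[
\kappa=\max_{A,D\in\K}\frac{\lambda_{max}(A^{-1}D)}{\lambda_{min}(A^{-1}D)}>1.
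\]
For $k=3$ the matrices of determinant one on the boundary of $\mathcal C$ form a closed Lipschitz curve $D(t)$, $0\le t\le T$. Let $W(s)$ be the monodromy matrix $X(0)\mapsto X(T)$ of the system
\begin{equation}\label{ode}
\dot X=s\,\dot D\,D^{-1}X,\qquad X(t)\in\R^2 .
\end{equation}
It has determinant one, and its trace does not depend on the parametrization. We set
\begin{equation}\label{nu}
s_*=\max\{s\in\R:\ \tr W(s)=-2\},\qquad \nu=1/s_* .
\end{equation}
Lemma \ref{turn} shows that the maximum exists and that $0<\nu<1$.

\begin{theorem}\label{main}
Let $p=2$ and let $(\mathbf K)$ hold. Then $G(r,d)\asymp r^{-2}\psi(d/r)$ for all $1\le r\le d$, where
\[
\psi(R)=\begin{cases}
(1+\ln R)^{-1}, & k=1,\\[1mm]
\exp\big(-\sqrt{\ln\kappa\,\ln R}\,\big), & k=2,\\[1mm]
R^{-\nu}, & k=3.
\end{cases}
\]
\end{theorem}

\noindent{\bf Proof.} We first pass to the differential inequality suggested by Stein's identity \cite{St2}. Let $\Gamma(R)$ be the supremum of those $\gamma\ge0$ for which some vector field $g\in L^2(B_R)$ satisfies, in the sense of distributions on $B_R$,
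\begin{equation}\label{di}
2\dv(Dg)\ge\|g\|^2+\gamma\one_{B_1}\qquad\mbox{for all }D\in\K .
\end{equation}
A dominating estimator need not satisfy \eqref{di}, but the two problems have the same order.

\begin{lemma}\label{red}
In any dimension, $cd^{-2}\le G(r,d)\le Cr^{-2}$. If $d/r\geq C$, then
\[
c\,\Gamma(3d/r)\le r^2G(r,d)\le C\,\Gamma(d/(4r)).
\]
\end{lemma}

See the Appendix for the proof. Since $\psi(CR)\asymp\psi(R)$, it remains to show that $\Gamma(R)\asymp\psi(R)$ for large $R$. The substitution $r^{-1}g(x/r)$ multiplies both radii in \eqref{di} by $r$ and $\gamma$ by $r^{-2}$. Up to constant factors in $\gamma$ and $R$, we may therefore do the following.

\begin{itemize}
\item \emph{Replace $\K$ by another compact set of positive definite matrices generating $\mathcal C$.} Each new matrix is a nonnegative combination of old ones with total weight at least $c$. So $cg$ solves the new inequality with $c^2\gamma$.
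\item \emph{Replace $\K$ by $H\K H'$ with $H$ invertible.} Use the field $(H')^{-1}g(H^{-1}x)$, multiplied by a small constant.
\item \emph{Assume in upper bounds that $g$ is smooth.} By Jensen's inequality, an average of translates of $g$ satisfies \eqref{di} with the last term replaced by its average.
\end{itemize}

Divergence-free matrix fields give upper bounds.

\begin{lemma}\label{dual}
Let $w\ge0$ be locally integrable and $A(x)\in\K$ measurable, with $\dv(wA)=0$ in distributions on $\R^p$. If a smooth $g$ satisfies \eqref{di}, then
\[
\gamma\int_{B_1}w\le4\Lambda^2\int w\|\nabla\zeta\|^2
\]
for every Lipschitz $\zeta$ with compact support in $B_R$ and equal to $1$ on $B_1$.
\end{lemma}

Indeed, take $D=A(x)$ in \eqref{di} at the point $x$, multiply by $w\zeta^2$ and integrate:
\begin{multline*}
\gamma\int_{B_1}w+\int w\zeta^2\|g\|^2\le2\int\zeta^2\tr(wA\nabla g)\\
=-4\int w\zeta\,g'A\nabla\zeta
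\le\int w\zeta^2\|g\|^2+4\Lambda^2\int w\|\nabla\zeta\|^2 .
\end{multline*}

\medskip\noindent{\bf The case $k=1$.} We may take $\K=\{I_2\}$. This is a special case of Theorem \ref{eig}, whose proof uses only Lemmas \ref{red} and \ref{dual}.

\medskip\noindent{\bf The case $k=2$.} The cone has two extreme rays. Diagonalizing them simultaneously, we may take
\[
\K=\{\diag(K,1),\diag(1,K)\},\qquad K=\sqrt\kappa .
\]
Put $L=\ln K$, so that $\psi(R)=\exp(-\sqrt{2L\ln R})$. Label the coordinates modulo $2$: the symbols $x_n,g_n,\partial_n$ depend only on the parity of $n$. Then \eqref{di} says that for all $n$
\[
2\mu_n[g]\ge\|g\|^2+\gamma\one_{B_1},\qquad \mu_n[g]:=K\partial_ng_n+\partial_{n+1}g_{n+1}.
\]
Given a nondecreasing function $a(t)\ge1$ and $u\in[0,1]$, set
\[
a_n=a(n+u),\qquad Q_n=\{|x_n|<a_n,\ |x_{n+1}|<a_{n+1}\}.
\]
These rectangles are nested and alternately wide and tall. The alternation recalls the staircase constructions of \cite{CFM}. Both bounds use an average over $u$.

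\smallskip\emph{Upper bound.} For a large integer $N$ and $0\le t\le N-1$ take
\[
m(t)=L(N-t)+\ln\frac N{N-t},\qquad a(t)=\exp\int_0^tm .
\]
Choose the largest $N$ with $3\exp(LN^2/2+N)\le R$. Then $Q_0,\dots,Q_{N-3}$ lie in $B_{R/2}$, and $LN\ge\sqrt{2L\ln R}-C$.

Let $g$ be a smooth solution and regard $\mu_n=\mu_n[g]$ as a positive measure. Take a cutoff $\zeta$ supported in $B_R$, equal to $1$ on $B_{R/2}$, with $\|\nabla\zeta\|\le C/R$. Integration by parts gives
\[
\int\zeta^2\mu_n\le C\Big(\int\zeta^2\|g\|^2\Big)^{1/2}\le C\Big(\int\zeta^2\mu_n\Big)^{1/2}.
\]
Hence
\begin{equation}\label{total}
\mu_n(B_{R/2})+\int_{B_{R/2}}\|g\|^2\le C .
\end{equation}
Let $f_n=\int_{Q_n}\partial_{n+1}g_{n+1}$, the flux of $g$ through the two short sides of $Q_n$. For $1\le n\le N-3$,
\begin{align*}
\mu_n(Q_n)&=K\mu_{n-1}(Q_n)-(K^2-1)f_n\\
&\ge K\mu_{n-1}(Q_{n-1})+\frac12\int_{Q_n\setminus Q_{n-1}}\|g\|^2-K^2|f_n| .
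\end{align*}
Also $2\mu_0(Q_0)\ge\gamma+\int_{Q_0}\|g\|^2$. Multiply by $K^{-n}$, sum and use \eqref{total}. With $Q_{-1}=\emptyset$ we get
\begin{equation}\label{chain}
\gamma+\sum_{n=0}^{N-3}K^{-n}\int_{Q_n\setminus Q_{n-1}}\|g\|^2\le CK^{-N}+C\sum_{n=1}^{N-3}K^{-n}|f_n| .
\end{equation}

Let $V_n$ be the rectangle $Q_n$ for $u=1$, and $b_n=\int_{V_n}\|g\|^2$. For $n\le N-5$ and every $u$ we have $V_n\subset Q_{n+2}$, while $b_{N-4},b_{N-3}\le C$. Thus the sum on the left of \eqref{chain} may be replaced by $\sum_{n=1}^{N-3}K^{-n}b_n$, with a larger $C$.

The short sides of $Q_n$ have total length $4a_n$. As $u$ runs over $[0,1]$ they sweep a part of $V_n$ with speed $a_{n+1}m(n+1+u)$. By the Cauchy--Schwarz inequality,
\[
\Big(\int_0^1|f_n|\,du\Big)^2\le b_n\int_0^1\frac{4a_n\,du}{a_{n+1}m(n+1+u)}\le C\,b_n\frac{K^{n-N}}N ,
\]
because $a_n/a_{n+1}\le K^{n+2-N}(N-n)/N$ and $m(n+1+u)\ge L(N-n)/3$. Integrating \eqref{chain} in $u$ now yields
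\[
\gamma\le CK^{-N}+\sum_{n=1}^{N-3}\Big(C\sqrt{K^{-n}b_n}\,\sqrt{K^{-N}/N}-K^{-n}b_n\Big)\le CK^{-N}\le C\psi(R).
\]

\smallskip\emph{Lower bound.} This time take, for $0\le t\le N-1$,
\[
m(t)=L(N-t)+\ln(N-t),\qquad a(t)=\exp\int_2^{\max(t,2)}m .
\]
Then $Q_0=(-1,1)^2$ for every $u$. For large $N$,
\[
2L\ln a(N-3)\ge L^2N^2+2LN\ln N-CN\ge(m(0)-C)^2 .
\]
Since $m(0)=LN+\ln N$ has bounded increments in $N$, we can choose $N$ so that
\begin{equation}\label{choice}
a(N-3)\ge R,\qquad m(0)\le\sqrt{2L\ln R}+C .
\end{equation}
Put $w_0=e^{-m(0)}/2$ and $w_n=e^{-m(n)}=K^{n-N}/(N-n)$ for $1\le n\le N-3$. Then
\begin{equation}\label{weights}
w_1-Kw_0\ge w_0,\qquad w_{n+1}-Kw_n\ge\frac{w_n}{N-n},\qquad w_n\frac{a_{n+2}}{a_{n+1}}\le1 .
\end{equation}

Let $\Pi_n$ be the uniform probability density on $Q_n$. Let $v^{(n)}$ be the field parallel to the $x_n$-axis whose component is the primitive of $\Pi_n-\Pi_{n+1}$ in $x_n$, vanishing at $-\infty$. The two densities have the same marginal in $x_{n+1}$, so $\|v^{(n)}\|\le\one_{Q_{n+1}}/a_{n+1}$. Define
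\[
v=\sum_{n=0}^{N-4}w_n\int_0^1v^{(n)}du,\qquad
Z=\sum_{n=0}^{N-4}(w_{n+1}-Kw_n)\int_0^1\Pi_{n+1}\,du .
\]
For either parity of $j$, $\mu_j[v^{(n)}]$ equals $\Pi_n-\Pi_{n+1}$ multiplied by $1$ or by $K$. Collecting terms and using $w_{N-3}\Pi_{N-3}\le R^{-2}$, we find
\begin{equation}\label{lin}
\mu_j[v]\ge w_0\Pi_0+Z-R^{-2}.
\end{equation}

We claim that $\|v\|^2\le CZ$. The last inequality in \eqref{weights} gives
\begin{equation}\label{block}
(w_n/a_{n+1})^2\one_{Q_{n+1}}\le4w_n\Pi_{n+1}.
\end{equation}
With the first inequality in \eqref{weights}, this bounds the squared norm of the term $n=0$ of $v$ by $4Z$. For the other terms write $t=n+1+u\in[2,N-2]$, $Q(t)=Q_{n+1}$ and $q(t)=e^{-m(t)}/a(t)\asymp w_n/a_{n+1}$. On this interval $-(\ln q)'=m+m'\ge L(N-t)/2$, whence $\int_t^{N-2}q\le Cq(t)/(N-t)$. Therefore
\[
\Big(\int_2^{N-2}q(t)\one_{Q(t)}dt\Big)^2\le2\int_2^{N-2}q(t)\one_{Q(t)}\Big(\int_t^{N-2}q\Big)dt
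\le C\int_2^{N-2}\frac{q(t)^2\one_{Q(t)}}{N-t}\,dt .
\]
By \eqref{block} and the second inequality in \eqref{weights}, this is at most $CZ$, as claimed.

The field $h=v+x/R^2$ thus satisfies $\mu_j[h]\ge w_0\Pi_0+Z+R^{-2}$ by \eqref{lin}, and $\|h\|^2\le C(Z+R^{-2})$ on $B_R$. A small constant multiple of $h$ solves \eqref{di} with $\gamma=cw_0$. By \eqref{choice}, $\gamma\ge c\psi(R)$.

\medskip\noindent{\bf The case $k=3$.} We may take $\K=\{A\in\mathcal C:\det A=1\}$. For $z=z_1+iz_2$ put
\[
M(z)=\begin{pmatrix}1+z_1&z_2\\ z_2&1-z_1\end{pmatrix},\qquad S=\{z:M(z)\in\mathcal C\}.
\]
Then $S$ is a compact convex subset of the open unit disc with nonempty interior. On the unit circle, $M(e^{2i\phi})=2e_\phi e_\phi'$, where $e_\phi=(\cos\phi,\sin\phi)'$. Let $z(t)$ be the $T$-periodic counterclockwise arclength parametrization of $\partial S$, so that
\[
D(t)=M(z(t))/\sqrt{1-|z(t)|^2}.
\]
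Let $l_t$ be the tangent line of $\partial S$ at $z(t)$, taken at a corner to be the forward tangent.

\begin{lemma}\label{turn}
The number $s_*$ in \eqref{nu} exists and exceeds $1$. It is the only $s>0$ for which \eqref{ode} has a nonzero solution $X=\|X\|e_\phi$, with $\phi$ continuous, such that
\[
X(t+T)=-X(t),\qquad\phi(t+T)=\phi(t)+\pi .
\]
For this solution $\dot\phi\ge c$ a.e., and $e^{2i\phi(t)}$ lies strictly on the side of $l_t$ opposite to $S$.
\end{lemma}

This lemma is also proved in the Appendix. It shows that
\[
x=\rho X(t),\qquad\rho>0,\quad t\in\R/2T\mathbb Z,
\]
defines locally bi-Lipschitz coordinates on $\R^2\setminus\{0\}$, with $\rho\asymp\|x\|$. Put $\beta=1-\nu\in(0,1)$ and $P=D^{-1}X$. By \eqref{ode},
\begin{equation}\label{P}
\dot P=\beta D^{-1}\dot X .
\end{equation}
Both bounds come from the homogeneous functions
\[
U(x)=\frac{\rho^{1+\beta}X'P}{1+\beta}\asymp\|x\|^{1+\beta},\qquad v(x)=\rho^{-\beta}P .
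\]
Differentiating in $\rho$ and $t$ and using \eqref{P}, we obtain
\[
\nabla U=\rho^\beta P,\qquad\nabla^2U=\beta\rho^{-\nu}D(t)^{-1}.
\]
By homogeneity, $U\in W^{2,1}_{loc}(\R^2)$ and $v\in W^{1,1}_{loc}(\R^2)\cap L^2_{loc}(\R^2)$.

\smallskip\emph{Upper bound.} The cofactor matrix of a planar Hessian is divergence-free. Since $\det D(t)=1$, this gives $\dv(\rho^{-\nu}D(t))=0$. Lemma \ref{dual} with $w=\rho^{-\nu}$ and $\|\nabla\zeta\|\le C/R$ yields $\gamma\le CR^{-\nu}$.

\smallskip\emph{Lower bound.} The Jacobian matrix $J$ of $v$ satisfies, a.e.,
\[
DJX=-\beta\rho^{-1-\beta}X,\qquad DJ\dot X=\beta\rho^{-1-\beta}\dot X .
\]
So $DJ$ is diagonal with zero trace in the basis $(X,\dot X)$. The matrix $\dot DD^{-1}$ has zero trace and maps $X$ to $\nu\dot X$, so it has zero diagonal in that basis. It follows that
\[
\tr(DJ)=\tr(\dot DJ)=0 .
\]
In other words, the affine function $z\mapsto\tr(M(z)J)$ vanishes on $l_t$. It is negative at $e^{2i\phi(t)}$, because $X'JX=-\beta\rho^{-1-\beta}X'D^{-1}X<0$. By Lemma \ref{turn} it is positive on $S\setminus l_t$. No point $z\in S$ lies on $l_t$ for almost all $t$, since $\frac12\int_0^T\mathrm{dist}(z,l_t)dt$ is the area of $S$. By compactness,
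\begin{equation}\label{pos}
\dv(Av)\ge0,\qquad\int_{B_1}\dv(Av)\ge c\qquad\mbox{for all }A\in\K .
\end{equation}

Now let $h=R^{-\nu}\big(1+R^{-\nu}U^{\nu/(1+\beta)}\big)v$. Since $\nabla U'Av=P'AP\ge c$,
\[
\dv(Ah)\ge R^{-\nu}\dv(Av)+cR^{-2\nu}\|x\|^{-2\beta}.
\]
On $B_{R+2}$ we have $\|h\|^2\le CR^{-2\nu}\|x\|^{-2\beta}$. A small constant multiple $g$ of $h$ therefore satisfies there
\[
2\dv(Ag)\ge\|g\|^2+cR^{-\nu}\dv(Av).
\]
Average $g$ over translations by the vectors of $B_2$. By \eqref{pos}, the result solves \eqref{di} on $B_R$ with $\gamma=cR^{-\nu}$. The theorem is proved.\qed

\medskip
For a finite set of matrices, $\nu$ is found from an elementary equation.

\begin{corollary}\label{poly}
Let $\mathcal C$ have $n\ge3$ extreme rays, spanned in cyclic order by matrices $D_1,\dots,D_n$ of determinant one. Then $1/\nu$ is the largest real root of
\[
\tr\left[(D_1D_n^{-1})^s(D_nD_{n-1}^{-1})^s\cdots(D_2D_1^{-1})^s\right]=-2 .
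\]
In particular, if $\K=\{I_2+(q-1)e_{\pi j/n}e_{\pi j/n}':1\le j\le n\}$ with $q>1$, then
\[
\frac1\nu=\frac12+\frac1{2\tau}\operatorname{arcosh}\frac{\cosh\tau}{\cos(\pi/n)},\qquad
\sinh\tau=\frac{q-1}{2\sqrt q}\,\sin\frac\pi n .
\]
\end{corollary}

\begin{proof}
Along one face of $\mathcal C$ the matrices $\dot DD^{-1}$ have common real eigenvectors. For $s=1$ the transfer matrix of \eqref{ode} along the face is $D_{j+1}D_j^{-1}$, so in general it is the $s$-th power of this matrix.

In the example, let $O$ be the rotation by $\pi/n$ and $V=D_2D_1^{-1}=OD_1O^{-1}D_1^{-1}$. Then $W(s)=-(O^{-1}V^s)^n$, $\tr V=2\cosh2\tau$ and $\tr(O^{-1}V)=\tr O^{-1}$. From $V^s\sinh2\tau=V\sinh2s\tau-I_2\sinh2(s-1)\tau$ we get
\[
\tr(O^{-1}V^s)=2\cos\frac\pi n\;\frac{\cosh(2s-1)\tau}{\cosh\tau}.
\]
This trace equals $2$ at the stated value of $s$, where $\tr W(s)=-2$. For larger $s$ it exceeds $2$, and $\tr W(s)<-2$.
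\end{proof}

\begin{remark}\rm
The positive definite matrices of determinant one form a hyperbolic plane. In it, \eqref{ode} describes a bicycle of length $\ell$, with $\coth\ell=2s-1$, whose front wheel follows $D(t)$. Thus $\nu=1-e^{-2\ell_*}$, where $\ell_*$ is the length at which the monodromy first ceases to be hyperbolic. This transition is the subject of Menzin's conjecture on the hatchet planimeter \cite{LT,HPZ}, and the proof of Lemma \ref{turn} adapts the continuity argument of Levi and Tabachnikov \cite{LT}. The use of a homogeneous solution to fix an exponent parallels the theory of fully nonlinear elliptic equations \cite{ASS}. There the unknown is a scalar function, whereas our fields need not be gradients.
\end{remark}

\section{Improved estimation under bounds on the eigenvalues}\label{sec:eig}

When only the extreme eigenvalues are restricted, the problem can be solved in every dimension.

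\begin{theorem}\label{eig}
Let $p\ge2$, $0<\lambda_*\le a^*$ and $\K=\{D:\lambda_*I_p\le D\le a^*I_p\}$. Put $b=(p-1)\lambda_*/a^*$ and $I(R)=1+\int_1^Rt^{-b}dt$. Then
\[
G(r,d)\asymp\frac1{r^2I(d/r)},\qquad1\le r\le d .
\]
In particular, $\nu=1-\lambda_*/a^*$ for $p=2$ and $\lambda_*<a^*$.
\end{theorem}

\begin{proof}
By Lemma \ref{red} it suffices to show $\Gamma(R)\asymp1/I(R)$ for large $R$. Write $\rho=\|x\|$ and $e=x/\rho$. Take $w=\rho^{b+1-p}$ and $A=\lambda_*I_p+(a^*-\lambda_*)ee'$. Away from the origin,
\[
\dv(wA)=\big(a^*(b+1-p)+(p-1)(a^*-\lambda_*)\big)\rho^{b-p}e=0 .
\]
The integral of $w$ over the sphere of radius $\rho$ is $O(\rho^b)$, so there is no contribution at the origin. Apply Lemma \ref{dual} with $\zeta$ proportional to $\int_\rho^{R/2}t^{-b}dt$ for $1\le\rho\le R/2$ and zero beyond. This gives $\gamma\le C/I(R)$.

Conversely, for $D\in\K$,
\[
\dv(D\rho^{-b}e)=\rho^{-1-b}\big(\tr D-e'De-b\,e'De\big)\ge0 .
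\]
With $I=I(R)$ let
\[
f(\rho)=\frac{\lambda_*}{2I}\Big(1+\frac1I\int_1^\rho t^{-b}dt\Big)\le\frac{\lambda_*}I,\qquad1\le\rho\le R .
\]
Take the continuous field $g=f(\rho)\rho^{-b}e$ for $\rho\ge1$ and $g=f(1)x$ for $\rho<1$. Outside $B_1$,
\[
2\dv(Dg)\ge2\lambda_*f'(\rho)\rho^{-b}=\lambda_*^2I^{-2}\rho^{-2b}\ge\|g\|^2.
\]
Inside $B_1$, $2\dv(Dg)-\|g\|^2\ge\lambda_*f(1)=\lambda_*^2/(2I)$.
\end{proof}

The condition $b>1$, under which the order of the gain does not depend on $d$, is Bock's condition $\tr D>2\lambda_{max}(D)$ \cite{Bo} imposed on all of $\K$. The field $\rho^{-b}e$ is, up to a factor, the gradient of a fundamental solution of Pucci's operator \cite{CL}.

\begin{remark}\rm
For the estimator \eqref{pch}, Stein's identity gives \cite{Pc1}
\[
\Delta(\theta,D)=c^2-2c\,\E\frac{\tr D-Y'DY/\|Y\|^2}{\|Y\|},
\]
and the expectation is of order $(1+\|\theta\|)^{-1}$. Domination on the ball forces $c=O(1/d)$, so the best gain of \eqref{pch} is of order $r^{-2}(r/d)$. By Theorem \ref{main}, in the plane this is $o(G(r,d))$ as $d/r\to\infty$, for every $\K$. On the other hand, the class of \cite{Pc1}, defined by $\lambda_{min}(\mathcal D(\mathcal G))\ge\lambda_*$ and $\E\lambda_{max}(\mathcal D(\mathcal G))\le a^*$, contains that of Theorem \ref{eig}. Since $b\to0$ as $a^*\to\infty$, no power of $r/d$ with exponent less than one can be achieved for all $a^*$, by any estimator and in any dimension.
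\end{remark}

\section{Improved estimation with autoregressive noise}\label{sec:ar}

Let $p=2$ and $\xi_j=a\xi_{j-1}+\varepsilon_j$, $j=1,2$, with independent standard normal innovations. The parameter $a$ is only known to lie in $[-\alpha,\alpha]$, where $0<\alpha<1$. For the stationary process, Proposition 4.1 of \cite{Pc1} gives an estimator of the form \eqref{pch} when $\alpha<1-1/\sqrt2$. We find the optimal order for all $\alpha$. It depends on the initial value.

\begin{proposition}
If the process is stationary, then
\[
G(r,d)\asymp r^{-2}\exp\left(-\sqrt{2\ln\frac{1+\alpha}{1-\alpha}\,\ln\frac dr}\,\right).
\]
If $\xi_0=0$, then $G(r,d)\asymp r^{-2}(r/d)^\nu$, where $1/\nu>1$ is the largest real root of
\[
\tr\left[(H_{2\alpha}H_{2\alpha}')^{-s}H_{2\alpha}\exp\begin{pmatrix}0&2\alpha s\\2\alpha(s-1)&0\end{pmatrix}\right]=-2,
\qquad H_a=\begin{pmatrix}1&0\\a&1\end{pmatrix}.
\]
\end{proposition}

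\begin{proof}
The stationary covariance matrix has eigenvectors $(1,\pm1)'$ and eigenvalues $1/(1\mp a)$. Hence $k=2$ and $\kappa=(1+\alpha)^2/(1-\alpha)^2$.

If $\xi_0=0$, the covariance matrix is $D(a)=H_aH_a'$, with entries $1$, $a$ and $1+a^2$. So $k=3$, and a section of $\mathcal C$ is bounded by an arc of a parabola and its chord. The congruence by $H_\alpha$ shifts the range of $a$ to $[0,2\alpha]$ and only conjugates the monodromy. Along the arc, the substitution $X=H_aV$ turns \eqref{ode} into $\dot V_1=sV_2$, $\dot V_2=(s-1)V_1$. The chord from $D(2\alpha)$ back to $I_2$ contributes $D(2\alpha)^{-s}$, as in Corollary \ref{poly}. Both assertions now follow from Theorem \ref{main}.
\end{proof}

\section{Conclusions}

In the plane, the benefit of safe shrinkage on a compact set is governed by the convex cone of possible covariance matrices. The dimension of the cone selects one of three rates, and its shape fixes the constant $\kappa$ or the exponent $\nu$. The estimators attaining these rates are constructed explicitly, though we have not optimized their constant factors. Two problems are not treated here: general sets $\K$ for $p\ge3$, and the exact order when the largest eigenvalue is bounded only in expectation.

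\section{Appendix}

\noindent 6.1. Proof of Lemma \ref{red}.
\medskip

Both $\Delta_g$ and $\|g\|^2-2\dv(Dg)$ are convex in $g$. For the linear field $g^\circ(x)=\lambda x/(d^2+p\Lambda)$, direct computation shows that both are at most $-cd^{-2}$ on the closed ball of radius $d$, for all $D\in\K$. In particular, $G(r,d)\ge cd^{-2}$. We also note that for a centred normal vector $\eta$ with covariance between $\lambda I_p$ and $2\Lambda I_p$,
\begin{equation}\label{ball}
\Pb(x+\eta\in B_r)\ge c\qquad\mbox{if }\|x\|\le r,\ r\ge1,
\end{equation}
since $B_r$ contains a unit ball with centre within distance $1$ of $x$.

\smallskip\emph{Upper bounds for $G$.} Let $g$ and $\gamma$ be as in the definition of $G(r,d)$. From $\|g\|^2-2\xi'g\ge\|g\|^2/2-2\|\xi\|^2$ we get
\begin{equation}\label{L2}
\E\|g(\theta+\xi)\|^2\le4\tr D,\qquad\|\theta\|\le d .
\end{equation}
For a fixed $D$ the function $\bar g(\theta)=\E g(\theta+\xi)$ is therefore smooth, and $\dv(D\bar g)=\E\,\xi'g(\theta+\xi)$. Jensen's inequality gives $2\dv(D\bar g)\ge\|\bar g\|^2+\gamma$ on $B_r$. Testing with $\zeta^2$ as in Lemma \ref{dual}, we obtain $\gamma\int\zeta^2\le4\Lambda^2\int\|\nabla\zeta\|^2$ for all $\zeta\in C_c^\infty(B_r)$. Hence $\gamma\le Cr^{-2}$.

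To obtain one field for all $D$, we complete every noise to the same Gaussian law. Let $\tilde g=g\one_{B_d}$. By \eqref{L2} the integrals of $\|\tilde g\|^2$ over unit balls are at most $C$, so $|\Delta_{\tilde g}|\le C$ on $\R^p\times\K$. Since $\|g\|^2-2\xi'g\ge-\|\xi\|^2$,
\[
\Delta_{\tilde g}(\theta,D)\le\Delta_g(\theta,D)+\E\|\xi\|^2\one_{\{\|\xi\|\ge d/2\}},\qquad\|\theta\|\le d/2 .
\]
Let $\eta\sim\mathcal N_p(0,2\Lambda I_p-D)$ be independent of $\xi$. The smooth field
\[
h(x)=\E\,\tilde g(x+\eta+\xi)
\]
does not depend on $D$, and $\dv(Dh)(x)=\E\,\xi'\tilde g(x+\eta+\xi)$. If $r\le d/4$, then Jensen's inequality and \eqref{ball} give, on $B_{d/4}$,
\[
\|h\|^2-2\dv(Dh)\le\E\Delta_{\tilde g}(x+\eta,D)\le-c\gamma\one_{B_r}+Ce^{-cd^2}.
\]
For large $d$, passing to $(h+g^\circ)/2$ removes the last term and halves the first. Rescaling yields $\Gamma(d/(4r))\ge cr^2\gamma$.

\smallskip\emph{Lower bound for $G$.} Rescale a solution of \eqref{di} on $B_{3d/r}$ to get a field with $2\dv(Dg)\ge\|g\|^2+\gamma r^{-2}\one_{B_r}$ on $B_{3d}$. Take $\zeta\in C_c^\infty(B_{3d})$ with $0\le\zeta\le1$, $\zeta=1$ on $B_{2d}$ and $\|\nabla\zeta\|\le C/d$. Then $h=\zeta^2g/2$ satisfies, on all of $\R^p$,
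\[
2\dv(Dh)\ge\|h\|^2+\frac{\gamma}{2r^2}\one_{B_r}-4\Lambda^2\|\nabla\zeta\|^2 .
\]
All terms have compact support, so we may test against the density of $\mathcal N_p(\theta,D)$. By \eqref{ball}, for $\|\theta\|\le d$,
\[
\Delta_h(\theta,D)\le-c\gamma r^{-2}\one_{\{\|\theta\|\le r\}}+Cd^{-2}\,\Pb(\|\xi\|\ge d).
\]
For large $d$, passing to $(h+g^\circ)/2$ again removes the last term. Thus $G(r,d)\ge c\gamma r^{-2}$.\qed

\bigskip
\noindent 6.2. Proof of Lemma \ref{turn}.
\medskip

\emph{The equation for the angle.} Let $\vartheta(t)$ be the angle of the outer normal to $l_t$. It is nondecreasing, and $\vartheta(t+T)=\vartheta(t)+2\pi$. Let $h(\vartheta)$ be the support function of $S$. The line $l_t$ meets the unit circle at $z_\pm=e^{2i\phi_\pm}$, where
\[
2\phi_\pm=\vartheta\pm\arccos h(\vartheta),
\]
and $z(t)$ moves towards $z_+$. Since $h^2+(dh/d\vartheta)^2\le\max_S|z|^2<1$ a.e., both $\phi_\pm(t)$ are nondecreasing. They increase by $\pi$ over a period, and $\phi_+-\phi_-$ stays in a compact subinterval of $(0,\pi)$. The arc $\{e^{2i\phi}:\phi_-<\phi<\phi_+\}$ is the part of the circle that $l_t$ separates from $S$.

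At a point of differentiability, $D$ and $\dot D$ are linear combinations of $e_{\phi_+}e_{\phi_+}'$ and $e_{\phi_-}e_{\phi_-}'$. For $D$ the ratio of the two coefficients is $|z-z_-|/|z-z_+|$. As $\dot DD^{-1}$ has zero trace, it follows that
\[
\dot DD^{-1}e_{\phi_\pm}=\pm\sigma e_{\phi_\pm},\qquad2\sigma=|z-z_+|^{-1}+|z-z_-|^{-1}\asymp1 .
\]
The angle of a nonzero solution of \eqref{ode} therefore obeys
\begin{equation}\label{angle}
\dot\phi=sF(t,\phi),\qquad F(t,\phi)=2\sigma\,\frac{\sin(\phi-\phi_-)\sin(\phi_+-\phi)}{\sin(\phi_+-\phi_-)} .
\end{equation}
The function $F$ is bounded, and is uniformly Lipschitz and $\pi$-periodic in $\phi$.

\smallskip\emph{Closed solutions.} Fix $s>0$; constants in this step may depend on $s$ and on the solution. Let $\chi$ be any of the functions $\phi_\pm+j\pi$, $j\in\mathbb Z$. It is nondecreasing, and $|\dot\phi|\le C|\chi-\phi|$. By Gronwall's lemma, if $(\chi-\phi)(t_0)>0$, then
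\begin{equation}\label{gron}
(\chi-\phi)(t)\ge e^{-C(t-t_0)}(\chi-\phi)(t_0),\qquad t\ge t_0 .
\end{equation}
Call a solution \emph{closed} if $\phi(t+T)=\phi(t)+\pi$. For a closed solution $\chi-\phi$ is periodic, so it is either bounded below by a positive constant or nowhere positive. After a shift by a multiple of $\pi$, either $\phi_-\le\phi\le\phi_+-c$ for all $t$, or $\phi_+\le\phi<\phi_-+\pi$ for all $t$. The second case is impossible, since it gives $\dot\phi\le0$.

In the first case $\delta=\phi-\phi_-\ge0$ satisfies $\delta(t)\le e^{C(t-t_0)}\delta(t_0)$ for $t\ge t_0$, again by Gronwall's lemma. Hence $\sup\delta\le e^{CT}\inf\delta$. Moreover $\delta\not\equiv0$, because $\phi$ is not constant. Thus every closed solution satisfies, after a shift,
\begin{equation}\label{strict}
\phi_-+c\le\phi\le\phi_+-c,\qquad\dot\phi\ge c\quad\mbox{a.e.}
\end{equation}

\smallskip\emph{The critical value.} Let $\Phi_s:\phi(0)\mapsto\phi(T)$ be the period map of \eqref{angle} and put
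\[
\omega(s)=\max_y\,(\Phi_s(y)-y).
\]
This function is continuous. At $y=\phi_+(0)$ we have $\Phi_s(y)-y\le\pi$, by \eqref{gron} and continuity, and \eqref{strict} excludes equality. So a closed solution exists if and only if $\omega(s)\ge\pi$. We use three facts.

\begin{enumerate}
\item If $\omega(s)\ge\pi$ and $s_1>s$, then $\omega(s_1)>\pi$. Indeed, by \eqref{strict} a closed solution for $s$ is a strict subsolution for $s_1$.
\item $\omega(1)=0$. For $s=1$ the solutions are $X=D(t)X_0$. They are periodic and stay in the half-plane $X'X_0>0$.
\item $\omega(s)\ge\pi$ for large $s$. Fix an interior point $z_0$ of $S$, and let $e^{2i\bar\phi(t)}$ be the point where the ray from $z_0$ through $z(t)$ meets the unit circle. The function $\bar\phi$ is Lipschitz and increases by $\pi$ over a period. The point $e^{2i\bar\phi(t)}$ lies beyond $l_t$ at a distance bounded below, so $F(t,\bar\phi(t))\ge c$. Hence $\bar\phi$ is a subsolution for large $s$.
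\end{enumerate}

Consequently $\{s>0:\omega(s)\ge\pi\}=[s_0,\infty)$ for some $s_0>1$, and $\omega(s_0)=\pi$. Since $\det W(s)=1$, we have $d\Phi_s/dy=\|W(s)e_y\|^{-2}$. At a point $y$ where the maximum $\omega(s_0)$ is attained this derivative equals $1$. So $W(s_0)e_y=-e_y$ and $\tr W(s_0)=-2$. By \eqref{strict}, the solution starting at $e_y$ has all the properties stated in the lemma.

For $s>s_0$ the $\pi$-periodic function $\Phi_s(y)-y-\pi$ takes both signs, so it has at least two zeros modulo $\pi$ and is not constant. Thus $W(s)$ has two independent eigenvectors with negative eigenvalues, and $W(s)\ne-I_2$. It follows that $\tr W(s)<-2$, and therefore $s_0=s_*$. Finally, there is no closed solution for $0<s<s_*$, and $-1$ is not an eigenvalue of $W(s)$ for $s>s_*$. This proves the uniqueness assertion.\qed

\begin{thebibliography}{99}

\bibitem{ASS} S.N. Armstrong, B. Sirakov, C.K. Smart, Fundamental solutions of homogeneous fully nonlinear elliptic equations, Comm. Pure Appl. Math. 64 (2011) 737--777.

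\bibitem{Bi1} P.J. Bickel, Minimax estimation of the mean of a normal distribution when the parameter space is restricted, Ann. Statist. 9 (1981) 1301--1309.

\bibitem{Bi2} P.J. Bickel, Minimax estimation of the mean of a normal distribution subject to doing well at a point, in: Recent Advances in Statistics, Academic Press, New York, 1983, pp. 511--528.

\bibitem{Bo} M.E. Bock, Minimax estimators of the mean of a multivariate normal distribution, Ann. Statist. 3 (1975) 209--218.

\bibitem{Br1} L.D. Brown, Admissible estimators, recurrent diffusions, and insoluble boundary value problems, Ann. Math. Statist. 42 (1971) 855--903.

\bibitem{Br2} L.D. Brown, Estimation with incompletely specified loss functions (the case of several location parameters), J. Amer. Statist. Assoc. 70 (1975) 417--427.

\bibitem{CFM} S. Conti, D. Faraco, F. Maggi, A new approach to counterexamples to $L^1$ estimates: Korn's inequality, geometric rigidity, and regularity for gradients of separately convex functions, Arch. Ration. Mech. Anal. 175 (2005) 287--300.

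\bibitem{CL} A. Cutr\`\i, F. Leoni, On the Liouville property for fully nonlinear equations, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire 17 (2000) 219--245.

\bibitem{FGRS} M. Fathi, L. Goldstein, G. Reinert, A. Saumard, Relaxing the Gaussian assumption in shrinkage and SURE in high dimension, Ann. Statist. 50 (2022) 2737--2766.

\bibitem{Gl} L.J. Gleser, Minimax estimators of a normal mean vector for arbitrary quadratic loss and unknown covariance matrix, Ann. Statist. 14 (1986) 1625--1633.

\bibitem{HPZ} S. Howe, M. Pancia, V. Zakharevich, Isoperimetric inequalities for wave fronts and a generalization of Menzin's conjecture for bicycle monodromy on surfaces of constant curvature, Adv. Geom. 11 (2011) 273--292.

\bibitem{JS} W. James, C. Stein, Estimation with quadratic loss, in: Proc. Fourth Berkeley Symp. Math. Statist. Probab., Vol. 1, 1961, pp. 361--379.

\bibitem{LT} M. Levi, S. Tabachnikov, On bicycle tire tracks geometry, hatchet planimeter, Menzin's conjecture, and oscillation of unicycle tracks, Experiment. Math. 18 (2009) 173--186.

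\bibitem{Le} B.Ya. Levit, On asymptotic minimax estimates of the second order, Theory Probab. Appl. 25 (1981) 552--568.

\bibitem{Pc1} E. Pchelintsev, On improved estimation in a conditionally Gaussian regression, arXiv preprint, May 2011.

\bibitem{Pc2} E. Pchelintsev, Improved estimation in a non-Gaussian parametric regression, Stat. Inference Stoch. Process. 16 (2013) 15--28; arXiv:1109.6493.

\bibitem{St1} C. Stein, Inadmissibility of the usual estimator for the mean of a multivariate normal distribution, in: Proc. Third Berkeley Symp. Math. Statist. Probab., Vol. 1, 1956, pp. 197--206.

\bibitem{St2} C. Stein, Estimation of the mean of a multivariate normal distribution, Ann. Statist. 9 (1981) 1135--1151.

\end{thebibliography}
\end{document}
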